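# HOW MANY SIGN BITS DOES A KERNEL NEED? SHARP EXPONENTS FOR MULTI-AGENT KERNEL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-agent kernel approximation, each sample is replaced by $P$ random sign bits, the pairwise angles are estimated from the bits, and the estimates are plugged into a generalized inner-product (GIP) kernel. We determine how the required number of bits depends on the kernel. For a kernel of smoothness $\nu$ and regularization $\lambda$, the worst-case number of bits per sample needed for spectral approximation is, up to logarithmic factors,
$$\lambda^{-\beta},\qquad \beta=1+\Big|1-\frac1{2\nu}\Big|.$$
The same exponent decides when plug-in ridge regression with $\lambda=N^{-1/2}$ attains the minimax rate from $N$ samples. The exponent has a unique minimum at $\nu=1/2$, the class of the Laplace kernel and the deep ReLU neural tangent kernel (NTK). These kernels need $\tilde\Theta(\sqrt N)$ bits per sample. The Gaussian kernel and the bias-free NTK with one hidden layer need $N^{1-o(1)}$. Rougher kernels fail because nearby samples receive the same bits. Smoother kernels fail because the estimated matrix has large negative eigenvalues, whose worst-case order we identify.

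## 1 INTRODUCTION

Decentralized kernel learning is difficult because the kernel matrix couples samples held by different agents. Khanduri et al. (2022) address this for kernels that are functions $g(\psi)$ of the angle $\psi$ between normalized samples. Each of $M$ agents broadcasts the sides of $P$ shared random hyperplanes on which its samples lie. Every agent then estimates all the angles, applies $g$, and solves the learning problem locally.

Their analysis shows that $P=\mathcal O(N)$ suffices for the minimax rate whenever $g$ is Lipschitz. It assumes that the estimated kernel is positive semi-definite (PSD). The messages do not depend on $g$, and neither does the order of this bound. This raises the following question.

> **(Q)** How many sign bits does each kernel actually need, and which kernels are the cheapest to reconstruct?

One might expect smooth kernels to be cheapest, since they are insensitive to errors in small angles. Table 1 shows that they are not.

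**Table 1:** Bits per sample for the rate $N^{-1/2}$ with $\lambda=N^{-1/2}$, up to logarithms. Each agent sends $N/M$ times this number.

| Kernel | $\nu$ | Khanduri et al. (sufficient, PSD assumed) | Algorithm 1 (necessary and sufficient) |
|---|---|---|---|
| Matérn-1/4 | $1/4$ | not covered | $N$ |
| Laplace; ReLU NTK with at least two hidden layers | $1/2$ | $N$ | $N^{1/2}$ |
| Matérn-3/2 | $3/2$ | $N$ | $N^{5/6}$ |
| Matérn-5/2 | $5/2$ | $N$ | $N^{9/10}$ |
| Gaussian; bias-free NTK with one hidden layer | $\infty$ | $N$ | $N^{1-o(1)}$ |

Our contributions are as follows.

**[Approximation Without a PSD Assumption]** We prove a dimension-free bound on the plug-in error in each direction. It yields spectral approximation with $\tilde{\mathcal O}(\lambda^{-\beta})$ bits. Random feature theory does not cover this estimator, which is a nonlinear function of the empirical feature correlations.

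**[Size of the Negative Eigenvalues]** For $\nu>1/2$, the smallest normalized eigenvalue can be of order $-P^{-1/\beta}$, and this is sharp up to logarithms. The obstruction is an interaction between a tight cluster and many samples orthogonal to it.

**[Generalization Performance]** Above the threshold, the expected excess risk is $\mathcal O(N^{-1/2})$. Below it, this rate fails. For smooth kernels, the worst-case risk just below the threshold is at least of order $N^{-1/4}/\log N$.

Related work is discussed in Appendix A.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the PSD order. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the kernel, and they never depend on the dimension. The relation $a\asymp b$ means $cb\le a\le Cb$.

## 2 PROBLEM STATEMENT

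The agents together hold $N$ i.i.d. samples $(x_i,y_i)$, where the $x_i\in\mathbb R^d$ are unit vectors. We consider GIP kernels
$$k(x,x')=g(\psi(x,x'))=\kappa(\langle x,x'\rangle),\qquad \kappa(u)=\sum_{n\ge0}a_nu^n,\quad a_n\ge0,\quad \sum_na_n=1. \tag{1}$$
Up to scaling, these are exactly the continuous functions of the angle that are positive definite in every dimension (Schoenberg, 1942). Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\mathbf K=[k(x_i,x_j)]$.

The agents have two goals. The first is to build a matrix $\mathbf K_P$ that is a spectral approximation in the sense of Avron et al. (2017):
$$\tfrac12(\mathbf K+N\lambda I)\preceq \mathbf K_P+N\lambda I\preceq\tfrac32(\mathbf K+N\lambda I). \tag{2}$$
The second is to estimate $f(x)=\mathbb E[y\mid x]$ with mean squared error $\mathcal O(N^{-1/2})$. This is the minimax rate when no capacity condition is imposed (Caponnetto & De Vito, 2007).

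## 3 THE PROPOSED ALGORITHM

We first classify kernels by smoothness.

**Definition 3.1. [Order of a GIP kernel]** The kernel (1) has *order* $\nu\in(0,\infty)$ if $a_n\asymp(n+1)^{-1-\nu}$ for all $n\ge0$. It has *order* $\infty$ if $g$ is Lipschitz, $a_1>0$, and $a_n$ decays faster than every power of $n$ along the odd integers. Its *bit exponent* is $\beta=1+|1-1/(2\nu)|$, with $\beta=2$ for order $\infty$. □

Algorithm 1 uses the messages and the closed-form solution of the one-shot scheme of Khanduri et al. It reads the angle from the Hamming distance and clips the prediction.

**Algorithm 1** One-Shot Learning with Hamming Angles

1. From a shared seed, draw $\omega_1,\dots,\omega_P$ i.i.d. from $\mathcal N(0,I_d)$. Put $s_l(x)=\operatorname{sign}\langle\omega_l,x\rangle$.
2. Each agent broadcasts the bits $s_1(x_i),\dots,s_P(x_i)$ and the label $y_i$ of each of its samples.
3. Each agent forms
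$$\hat\psi(x,x')=\frac\pi P\,\#\{l:s_l(x)\ne s_l(x')\},\qquad k_P=g(\hat\psi),\qquad \mathbf K_P=[k_P(x_i,x_j)].$$
4. Set $\alpha=(\mathbf K_P+N\lambda I)^{-1}y$, or $\alpha=0$ if the matrix is singular.
5. **Return** $\hat f(x)=\sum_i\alpha_ik_P(x,x_i)$, clipped to $[-1,1]$.

Khanduri et al. instead count the hyperplanes for which both signs are positive. With $\bar s(x)=P^{-1}\sum_ls_l(x)$, their angle estimate equals
$$\psi_P(x,x')=\big|\hat\psi(x,x')-\tfrac\pi2(\bar s(x)+\bar s(x'))\big|. \tag{3}$$
Replacing $\psi_P$ by $\hat\psi$ costs no communication. The next proposition shows that, for the NTK, (2) would otherwise require order $\lambda^{-2}$ bits.

**Proposition 3.2.** *Suppose $g(\psi)=1-G\psi+o(\psi)$ as $\psi\to0$, with $G>0$. For even $N$ and large $P$, there is a dataset on which $N^{-1}[g(\psi_P(x_i,x_j))]$ has an eigenvalue below $-cP^{-1/2}$ with probability at least $1/8$.*

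## 4 MAIN RESULTS

**Assumption 1.** The kernel has an order $\nu\in(0,\infty]$.

**Assumption 2.** We have $|y|\le1$ almost surely and $\|f\|_{\mathcal H}\le1$.

Assumption 2 is needed only for generalization. For order $\infty$, every lower bound below is to be read with $\beta$ replaced by any fixed number in $[3/2,2)$, on which the constants may depend.

Our main tool bounds the error for all the monomial kernels at once. For $v\in\mathbb R^N$ and $m\ge1$, let
$$q_n(v)=\sum_{i,j}v_iv_j\langle x_i,x_j\rangle^n\ge0,\qquad L_m(v)=\sum_{n\ge m}n^{-3/2}q_n(v).$$

**Lemma 4.1 (Kernel Approximation).** *Fix any unit vectors $x_1,\dots,x_N$ and $\delta\in(0,1)$, and put $\ell=\log(eNP/\delta)$. With probability at least $1-\delta$, for all $m\ge1$ and all $v$ with $\|v\|^2=1/N$,*
$$\Big|\sum_{i,j}v_iv_j\big(\cos^m\hat\psi(x_i,x_j)-\cos^m\psi(x_i,x_j)\big)\Big|\le C\ell^6\sqrt m\,\Big(\sqrt{\frac{L_m(v)}P}+\frac1P\Big).$$
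*Here $C$ is an absolute constant.*

The weights $n^{-3/2}$ are those of a kernel of order $1/2$. Thus the error is measured by a kernel of that order, whichever kernel is being estimated. This explains the location of the minimum in the next theorem.

**Theorem 4.2 (Spectral Threshold).** *Under Assumption 1, the following hold.*

*(i) Let $1/N\le\lambda\le1$ and $P\ge C\lambda^{-\beta}\log^{14}(eN/\delta)$. On every dataset, (2) holds with probability at least $1-\delta$.*

*(ii) Let $\lambda\le c$, $N\ge C/\lambda$ and $P\le c\lambda^{-\beta}$. On some dataset, (2) fails with probability at least $1/2$.*

*(iii) Let $\nu>1/2$, $P\ge C$ and $N\ge CP^{1/\beta}$. On some dataset of dimension $\mathcal O(P^{1/\beta})$, with probability at least $1/2$,*
$$\lambda_{\min}(\mathbf K_P/N)\le-cP^{-1/\beta}.$$

Since (2) implies $\lambda_{\min}(\mathbf K_P/N)\ge-\lambda/2$, part (i) shows that the exponent in (iii) is optimal.

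A failure of (2) need not by itself harm prediction, so we treat the risk separately. Let $\mathcal E(N,P)$ be the supremum of $\mathbb E(\hat f(x)-f(x))^2$ over all dimensions and all distributions satisfying Assumption 2. Here $\lambda=N^{-1/2}$, and the expectation is over the sample, the hyperplanes and a test point $x$.

**Theorem 4.3 (Generalization Performance).** *Under Assumption 1, the following hold for all sufficiently large $N$.*

*(i) If $P\ge CN^{\beta/2}\log^{14}N$, then $\mathcal E(N,P)\le CN^{-1/2}$.*

*(ii) If $\nu\le1/2$, then $\mathcal E(N,P)\ge cP^{-1/\beta}$. This holds for every learner that sees the training inputs only through their sign bits.*

*(iii) If $\nu>1/2$, there is $c_0>0$ such that $\mathcal E(N,P)\ge N^{-9/20}$ for every $P\le c_0N^{\beta/2}$. If also $P\ge N^{1/5}$, then*
$$\mathcal E(N,P)\ge\frac{c\,P^{1/(2\beta)}}{\sqrt N\log N}. \tag{4}$$

**Corollary 1 (Communication Requirements).** *For a kernel of finite order, $\tilde\Theta(N^{1+\beta/2}/M)$ sign bits per agent are necessary and sufficient for Algorithm 1 with $\lambda=N^{-1/2}$ to attain the minimax rate. For the deep ReLU NTK, this number is $\tilde\Theta(N\sqrt N/M)$.*

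*Remark 1.* For smooth kernels, the extra cost comes from the plug-in rule. If $a_n=\mathcal O(n^{-3/2})$, then $k$ is dominated by a constant multiple of the Laplace kernel, so $f$ has bounded norm in the Laplace space. The proof of Theorem 4.3(i) allows any constant norm bound. Agents with a target in the Gaussian space can therefore attain the minimax rate from $\tilde{\mathcal O}(\sqrt N)$ bits per sample by plugging the same bits into the Laplace kernel.

*Remark 2.* We have not optimized the powers of the logarithm, and for order $\infty$ a factor $N^{o(1)}$ separates the bounds. The lower bounds for $\nu>1/2$ use a growing dimension. The bound (4) comes from an event of polynomially small probability on which an eigenvalue is close to $-\lambda$. It does not cover a data-dependent choice of $\lambda$.

## 5 EXAMPLES

We verify the orders in Table 1, ignoring normalization.

**Matérn kernels.** Here $\kappa(u)=\int_0^\infty e^{-s(1-u)}s^{-1-\nu}e^{-c/s}\,ds$. All coefficients are positive and $a_n\sim\Gamma(n-\nu)/n!$, so the order is $\nu$. The Laplace kernel is the case $\nu=1/2$.

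**Deep NTK.** Let
$$\kappa_0(u)=\frac12+\frac{\arcsin u}\pi,\qquad \kappa_1(u)=\frac u2+\frac{\sqrt{1-u^2}+u\arcsin u}\pi.$$
Both have nonnegative coefficients. The bias-free NTK with $h$ hidden layers satisfies $\Theta_0=u$ and $\Theta_h=\kappa_1^{\circ h}+\Theta_{h-1}\cdot\kappa_0(\kappa_1^{\circ(h-1)})$. Chen & Xu (2021) prove that its coefficients are $\mathcal O(n^{-3/2})$. Their expansion at $u=1$ also gives the hypothesis of Proposition 3.2. Coefficient by coefficient,
$$\Theta_2\ge\frac{1+u\arcsin u}{\pi}\Big(\frac12+\frac u{2\pi}\Big),\qquad \Theta_h\ge\tfrac12\Theta_{h-1}.$$
The odd coefficients of $\arcsin$ are of order $n^{-3/2}$, so $\Theta_h$ has order $1/2$ for every fixed $h\ge2$.

**Order $\infty$.** The Gaussian kernel $e^{-c(1-u)}$ and the polynomial kernels $(c+u)^p$ with $c>0$ have order $\infty$. So do the arccosine kernel $\kappa_1$ and the one-hidden-layer NTKs $u\kappa_0(u)$ and $\Theta_1$, since their odd parts are linear. A second hidden layer thus halves the bit exponent.

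# APPENDIX

## A RELEVANT LITERATURE

The closest work is Khanduri et al. (2022), who introduced GIP kernels and the scheme studied here. They bound $\|\mathbf K-\mathbf K_P\|/N$ by $\tilde{\mathcal O}(P^{-1/2})$ and leave open whether their estimate is PSD. Proposition 3.2 shows that it need not be. The Hamming angle estimate is classical (Charikar, 2002).

For random features, Rudi & Rosasco (2017) obtain the rate $N^{-1/2}$ from $\tilde{\mathcal O}(\sqrt N)$ features, and Avron et al. (2017) develop the guarantee (2). Zhang et al. (2019; 2024) study quantized Fourier features. Han et al. (2021) give a spectral approximation of the two-layer NTK by real-valued features. In these works the features are designed for the kernel, and the estimate is a Gram matrix. Here the bits are the same for all kernels, and the estimate can be indefinite. Liu et al. (2020) study regression with a fixed indefinite kernel. We know of no earlier lower bound for the plug-in scheme, and of no earlier exponent for it that depends on the kernel.

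The relation between the NTK and the Laplace kernel, including the role of parity, is studied by Chen & Xu (2021) and Bietti & Bach (2021). Our proofs borrow three techniques: contour bounds for Taylor coefficients (Flajolet & Odlyzko, 1990), linearization of a kernel matrix on nearly orthogonal points (El Karoui, 2010), and leave-one-out risk bounds (Zhang, 2003; Mourtada & Rosasco, 2022).

## B NOTATIONS AND CONCENTRATION INEQUALITIES

Write $u_{ij}=\langle x_i,x_j\rangle$ and $T_{ij}=P^{-1}\sum_ls_l(x_i)s_l(x_j)$, so that $\hat\psi_{ij}=\frac\pi2(1-T_{ij})$. For a single random sign function $s$, we have $\mathbb E\,s(x_i)s(x_j)=t(u_{ij})$, where
$$t(u)=\frac2\pi\arcsin u=\sum_{n\text{ odd}}t_nu^n,\qquad t_n\asymp n^{-3/2},\qquad\sum_nt_n=1.$$
The variable $P\hat\psi/\pi$ is binomial with parameters $P$ and $\psi/\pi$. Hence
$$\mathbb E(\hat\psi-\psi)^2=\psi(\pi-\psi)/P. \tag{5}$$
Keeping either the term $n=1$ or the terms $n\ge1/\epsilon$ of (1) gives
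$$1-\kappa(1-\epsilon)\ge c\,\epsilon^{\min(\nu,1)},\qquad 0<\epsilon\le1. \tag{6}$$

**Proposition B.1 (Matrix Bernstein inequality; Tropp, 2015).** *Let $Z_1,\dots,Z_P$ be i.i.d. centered symmetric $N\times N$ matrices with $\|Z_l\|\le R$ and $\|\mathbb EZ_l^2\|\le\sigma^2$. With probability at least $1-\delta$,*
$$\Big\|\frac1P\sum_lZ_l\Big\|\le\sqrt{\frac{2\sigma^2}P\log\frac{2N}\delta}+\frac{2R}{3P}\log\frac{2N}\delta.$$

## C KERNEL APPROXIMATION: PROOF OF LEMMA 4.1

Constants in this section are absolute. Let $h_m(u)=\sqrt{m(1-u^2)}\,u^{m-1}$. Then $|h_m|\le1$ on $[-1,1]$, and the derivative of $\cos^m\psi$ is $-\sqrt m\,h_m(\cos\psi)$. We first approximate $h_m$ by a series with small, slowly varying coefficients.

**Lemma C.1.** *There is a series $\tilde h(u)=\sum_kc_ku^k$, with $c_k=0$ for $k<m-1$, such that $|h_m-\tilde h|\le C/P$ on $[-1,1]$ and*
$$|c_k|\le B\sqrt m\,(k+1)^{-3/2},\qquad |c_k-c_{k-2}|\le B\sqrt m\,(k+1)^{-5/2},\qquad B=C\log^5(eP).$$

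*Proof.* Put $b=\lceil\log^2(eP)\rceil$ and $w=m(1-z)$. Define
$$\chi(z)=1-\Big(\frac w{1+w}\Big)^b,\qquad F_\gamma(z)=(1-z)^\gamma\chi(z)^3,\qquad \tilde h(u)=\sqrt m\,u^{m-1}F_{1/2}(u^2).$$
For $z=u^2\in[0,1]$, we have
$$|h_m(u)|\le\sqrt w\,e^{-(w-1)/2}\le Ce^{-(1+w)/4},\qquad 0\le1-\chi^3\le3e^{-b/(1+w)}.$$
Since $(1+w)/4+b/(1+w)\ge\sqrt b$, it follows that $|h_m-\tilde h|\le C/P$.

Next consider the sector $|\arg(1-z)|\le\pi/2+1/b$. There $|1+w|\ge|w|\cos(1/b)$, so $|w/(1+w)|^j\le2$ for $0\le j\le b$. Using also $\chi=(1+w)^{-1}\sum_{j<b}(w/(1+w))^j$, we get
$$|\chi|\le C\min(1,b/|w|).$$

For $\gamma\in\{1/2,3/2\}$, the function $F_\gamma$ is analytic inside the sector, continuous up to its boundary, and $\mathcal O(|z|^{-3/2})$ at infinity. Move Cauchy's integral for its $j$th coefficient to the two boundary rays. At distance $r$ from $1$ along either ray, $|z|\ge1+r/(2b)$. Therefore
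$$\big|[z^j]F_\gamma\big|\le C\int_0^\infty r^\gamma\min\Big(1,\frac b{mr}\Big)^3\Big(1+\frac r{2b}\Big)^{-j-1}dr\le C\Big(\frac b{j+m}\Big)^{1+\gamma}.$$
For the last inequality, drop the third factor if $j\le m$, and drop the second if $j>m$.

For $k=m-1+2j$, we have $c_k=\sqrt m\,[z^j]F_{1/2}$ and $c_k-c_{k-2}=\sqrt m\,[z^j]F_{3/2}$. Both vanish for all other $k$. Since $j+m\ge(k+1)/2$, the lemma follows. □

The first-order error due to one hyperplane is described by the centered matrix
$$X=\big[h_m(u_{ij})\big(s(x_i)s(x_j)-t(u_{ij})\big)\big]_{i,j}.$$

**Lemma C.2.** *For all $i$ and $v$, we have $\mathbb E(Xv)_i^2\le CB^2L_m(v)+C\|v\|_1^2/P^2$.*

*Proof.* Write $u_j=u_{ij}$, $q_n=q_n(v)$ and $L_m=L_m(v)$. Replacing $h_m$ by $\tilde h$ changes $(Xv)_i$ by at most $C\|v\|_1/P$. Put $\alpha_j=v_j\tilde h(u_j)$ and $p_n=\sum_j\alpha_ju_j^n$. After the replacement, the second moment is
$$\sum_{j,j'}\alpha_j\alpha_{j'}\big(t(u_{jj'})-t(u_j)t(u_{j'})\big)=\underbrace{\sum_nt_nV_n(\alpha)}_{\text{term(A)}}+\underbrace{\sum_nt_np_n^2-\Big(\sum_nt_np_n\Big)^2}_{\text{term(B)}},$$
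where $V_n$ is the quadratic form of the matrix $[u_{jj'}^n-u_j^nu_{j'}^n]$. We repeatedly use $\sum_k|c_k|\le CB$ and $\sum_k|c_k-c_{k-2}|\le CB/m$.

**Bound for term(A).** The matrix $\tilde u_{jj'}=u_{jj'}-u_ju_{j'}$ is PSD, being the Gram matrix of the projections onto $x_i^\perp$. We have
$$(u_ju_{j'})^k\big(u_{jj'}^n-u_j^nu_{j'}^n\big)=\sum_{a=1}^n\binom na(u_ju_{j'})^{n+k-a}\,\tilde u_{jj'}^{\,a}.$$
Each summand is PSD by the Schur product theorem, and $\binom na\le\frac n{n+k}\binom{n+k}a$ for $a\ge1$. Hence $V_n$ is PSD, and
$$V_n\big((v_ju_j^k)_j\big)\le\frac n{n+k}\,q_{n+k}.$$
The triangle and Cauchy–Schwarz inequalities give $V_n(\alpha)\le CB\sum_k|c_k|\frac n{n+k}q_{n+k}$.

In the resulting bound on term(A), only $q_J$ with $J\ge m$ occur. The coefficient of $q_J$ is at most
$$CB^2\frac{\sqrt m}J\sum_{k=m-1}^{J-1}(k+1)^{-3/2}(J-k)^{-1/2}\le CB^2\frac{\sqrt m}{J}\Big(\frac1{\sqrt{mJ}}+\frac1J\Big)\le CB^2J^{-3/2},$$
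where we split the sum at $k=J/2$. Thus term(A) is at most $CB^2L_m$.

**Bound for term(B).** This term is a variance under the weights $t_n$, so it is at most $\sum_nt_n(p_n-p_1)^2$. Let
$$S_k=\sum_jv_ju_j^k=\Big\langle x_i^{\otimes k},\sum_jv_jx_j^{\otimes k}\Big\rangle.$$
Then $S_k^2\le q_k$ and $p_n=\sum_kc_kS_{k+n}$.

For $1\le n\le m$ and $k\ge m-1$, we have $m\le k+n\le2(k+1)$. Hence
$$(p_n-p_{n+2})^2\le\frac{CB}m\sum_k|c_k-c_{k-2}|\,q_{k+n}\le CB^2m^{-3/2}L_m.$$
By telescoping, the odd $n\le m$ contribute at most $CB^2m^{-3/2}L_m\sum_{n\le m}n^{1/2}\le CB^2L_m$.

For $n>m$, use $(p_n-p_1)^2\le2p_n^2+2p_1^2$ and $p_n^2\le CB\sum_k|c_k|q_{k+n}$. The latter bound gives $p_1^2\le CB^2\sqrt m\,L_m$, while $\sum_{n>m}t_n\le C/\sqrt m$. In the bound on $\sum_{n>m}t_np_n^2$, the coefficient of $q_J$ is at most
$$CB^2\sqrt m\sum_{\substack{n+k=J\\ n>m,\ k\ge m-1}}n^{-3/2}(k+1)^{-3/2}\le CB^2J^{-3/2},$$
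since one of $n$ and $k+1$ is at least $J/2$. Thus term(B) is also at most $CB^2L_m$. □

*Proof of Lemma 4.1.* Since $\|v\|_1\le1$, the left side is at most $2$. We may therefore assume $m\le P^2$.

**Linearization.** Let $\bar\psi=\min(\psi,\pi-\psi)$ and $\Delta=\hat\psi-\psi$. By the scalar Bernstein inequality, with probability at least $1-\delta/2$, all pairs satisfy
$$|\Delta|\le C\Big(\sqrt{\bar\psi\ell/P}+\ell/P\Big).$$
The first derivative of $\cos^m\psi$ is bounded by $\sqrt m$. The second is bounded by
$$m(m-1)\sin^2\psi\,|\cos\psi|^{m-2}+m|\cos\psi|^m\le C\sqrt m/\bar\psi.$$

If $\bar\psi$ exceeds a large multiple of $\ell/P$, then $|\Delta|\le\bar\psi/2$. The first-order Taylor remainder is then at most $C\sqrt m\,\Delta^2/\bar\psi\le C\sqrt m\,\ell/P$. Otherwise $|\Delta|\le C\ell/P$, and the first-derivative bound gives the same conclusion.

Let $\bar X$ be the average of $X$ over the $P$ hyperplanes. The left side of the lemma is therefore at most $\frac\pi2\sqrt m\,|v^T\bar Xv|+C\sqrt m\,\ell/P$.

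**Concentration.** Let $\mathbf L_m$ be the matrix of the form $L_m$. Lemma C.2 gives
$$\mathbb EX^2\preceq CN\ell^{10}\Big(\mathbf L_m+\frac NPI\Big).$$
For $0<\tau\le1$, put $A=\tau\mathbf L_m+\frac N{\tau P}I$ and $Z=A^{-1/2}XA^{-1/2}$. We have $\|X\|\le2N$, $\|A^{-1}\|\le\tau P/N$ and $\mathbf L_m+\frac NPI\preceq A/\tau$. Hence $\|Z\|\le2P$ and $\|\mathbb EZ^2\|\le CP\ell^{10}$.

Apply Proposition B.1, with a union bound over $m\le P^2$ and dyadic $\tau\in[1/(4P),1]$. With probability at least $1-\delta/2$, for all these $m,\tau$ and all $v$ with $\|v\|^2=1/N$,
$$|v^T\bar Xv|\le C\ell^6\Big(\tau L_m(v)+\frac1{\tau P}\Big).$$
Since $L_m(v)\le3$, we can choose $\tau$ within a factor of two of $\min\{1,(PL_m(v))^{-1/2}\}$. This proves the lemma. □

## D SPECTRAL THRESHOLD: PROOF OF THEOREM 4.2

### D.1 The upper bound

For order $\infty$, Hoeffding's inequality and the Lipschitz property give $\|\mathbf K_P-\mathbf K\|\le CN\sqrt{\log(eN/\delta)/P}$, which suffices. This case follows the argument of Khanduri et al.

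Let $\nu<\infty$. Choose an integer $J\asymp\lambda^{-1/\nu}$ with $2\sum_{m>J}a_m\le\lambda/4$, and put $\Lambda=J^{|\nu-1/2|}\asymp\lambda^{1-\beta}$. For $\|v\|^2=1/N$, let
$$V=v^T(\mathbf K+N\lambda I)v=\sum_na_nq_n(v)+\lambda.$$
Split the sum defining $L_m$ at $J$. Use $n^{-3/2}\le Cn^{\nu-1/2}a_n$ up to $J$, and $q_n\le1$ beyond it. For $m\le J$, this gives
$$L_m(v)\le C\max\big(m^{\nu-1/2},J^{\nu-1/2}\big)V.$$

If $\nu\ge1/2$, then $L_m(v)\le C\Lambda V$ and $\sum_{m\le J}a_m\sqrt m\le C\ell$. If $\nu<1/2$, then $\sum_{m\le J}a_m\sqrt m\le C\Lambda$ and
$$\sum_{1\le m\le J}a_m\sqrt{mL_m(v)}\le C\sqrt V\sum_{1\le m\le J}m^{-3/4-\nu/2}\le C\sqrt{\Lambda V}.$$
In both cases, Lemma 4.1 and $V\ge\lambda$ yield
$$|v^T(\mathbf K_P-\mathbf K)v|\le\frac\lambda4+C\ell^7\Big(\sqrt{\frac{\Lambda V}P}+\frac\Lambda P\Big)\le V\Big[\frac14+C\ell^7\Big(\sqrt{\frac{\lambda^{-\beta}}P}+\frac{\lambda^{-\beta}}P\Big)\Big].$$
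The bracket is at most $1/2$ once $P\ge C\lambda^{-\beta}\ell^{14}$. Since $\lambda\ge1/N$, the hypothesis of (i) implies this after enlarging its constant. □

### D.2 A configuration with a large negative eigenvalue

Let $\nu>1/2$. For a kernel of order $\infty$, let $\nu$ now denote any fixed number at least $1$, and put $\beta=2-1/(2\nu)$. In either case, $g$ is Lipschitz, $a_1>0$, (6) holds, and $a_n\le Cn^{-1-\nu}$ for odd $n$. For finite order, the Lipschitz property follows from $\sum_ma_m\sqrt m<\infty$.

For large $P$, define $\rho$, $\theta$ and $\epsilon$ by
$$\rho=P^{-1/\beta},\qquad\theta^{2\nu}=\rho,\qquad1-\kappa(1-\epsilon)=\rho.$$
Then $\theta/P=\rho^2$, and both $P\theta$ and $P\rho$ tend to infinity with $P$. By (6), $\epsilon\le C\theta^2$.

Fix an integer $r>\nu$ and a constant $\Gamma\ge1$, and let $D=\lceil\Gamma/\rho\rceil$. The configuration consists of $D$ *probes* $e_1,\dots,e_D$ and $2r+2$ *cluster points*
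$$x_{j\sigma}=\sigma\sqrt{1-\epsilon}\,\big(\cos(j\theta)\,e+\sin(j\theta)\,e'\big)+\sqrt\epsilon\,e_{j\sigma},\qquad0\le j\le r,\quad\sigma=\pm1.$$
The vectors $e,e',e_{j\sigma},e_i$ are orthonormal. We call $o=x_{0,+1}$ the *anchor*.

Let $K$ and $K_P$ be the exact and estimated kernel matrices on these points. Their Gram matrix is $(1-\epsilon)U+\epsilon I$, where $U$ is the Gram matrix for $\epsilon=0$. Applying $\kappa$ entrywise, we get
$$K=\kappa((1-\epsilon)U)+\rho I\succeq\rho I. \tag{7}$$
Split a vector indexed by the points as $z=(z_c,z_p)$, with cluster part $z_c$ and probe part $z_p$. Let $z'$ be $z_c$ without its anchor coordinate, and put $\|z\|_*^2=\|z_c\|^2+D\|z_p\|^2$.

**Lemma D.1.** *There are constants $c_1,C_1>0$, independent of $\Gamma$, with the following property. For every sufficiently large $\Gamma$ and all $P\ge P_0(\Gamma)$, with probability at least $1/2$:*

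*(a) some $z\ne0$ satisfies $z^TK_Pz\le-c_1\rho\|z\|_*^2$;*

*(b) every $z$ satisfies $z^TK_Pz\ge-C_1\rho\,\big(\|z'\|\,\|z\|_*+\|z\|_*^2/\Gamma\big)$.*

*Proof.* Take $P$ large enough that $1/P+1/D\le2\rho/\Gamma$. We apply Markov's or Chebyshev's inequality eight times, each with failure probability at most $1/16$, and work on the intersection of these events.

All angles within the cluster are within $C\theta$ of $0$ or $\pi$. By (5), the cluster block $E$ of $K_P-K$ satisfies $\|E\|_F\le C\rho$. Its diagonal is zero.

The bits of the probes are independent uniform signs, independent of the cluster bits. For every pair involving a probe, write
$$k_P=\kappa(\sin(\pi T/2))=a_0+\gamma T+R,\qquad\gamma=\pi a_1/2,\qquad|R|\le CT^2.$$
Set $R=0$ on the cluster block. Off the diagonal, $\mathbb ER_{ab}^2\le C/P^2$. Scale the probe rows and columns of $R$ by $D^{-1/2}$. The off-diagonal part then has Frobenius norm at most $C/P$, and the diagonal part has norm at most $C/D$. Thus $|z^TRz|\le C\rho\|z\|_*^2/\Gamma$ for all $z$. We have the exact decomposition
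$$\begin{aligned}z^TK_Pz={}&a_0(\mathbf1^Tz)^2+z_c^T(K_{cc}-a_0\mathbf1\mathbf1^T)z_c+z_c^TEz_c\\&+2\gamma z_p^TT_{pc}z_c+\gamma z_p^TT_{pp}z_p+z^TRz.\end{aligned} \tag{8}$$

**Proof of (b).** The first and fifth terms of (8) are nonnegative. The second is at least $a_1\eta^2$, where $\eta=\sum_xz_x\langle x,o\rangle$ and $x$ ranges over the cluster. Since $E_{oo}=0$, the third is at least $-C\rho\|z'\|\|z\|_*$.

For the fourth term, write $T_{pc}z_c=\eta T_{po}+Fz'$, where $F_{ix}=T_{ix}-\langle x,o\rangle T_{io}$. We have
$$\mathbb ET_{io}^2=\frac1P,\qquad\mathbb EF_{ix}^2=\frac1P\,\mathbb E\big(s(x)-\langle x,o\rangle s(o)\big)^2\le\frac{C\theta}P=C\rho^2.$$
So $\|T_{po}\|^2\le CD/P$ and $\|F\|_F\le C\rho\sqrt D$. It follows that $|z_p^TFz'|\le C\rho\|z'\|\|z\|_*$. Completing the square gives
$$a_1\eta^2+2\gamma\eta\,z_p^TT_{po}\ge-\frac{\gamma^2}{a_1}(z_p^TT_{po})^2\ge-\frac CP\|z\|_*^2.$$
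Adding these bounds proves (b).

**Proof of (a).** On the cluster, take the antisymmetrized finite difference $v_{j\sigma}=\sigma(-1)^j\binom rj$. Its quadratic form in the entrywise $n$th power of $U_{cc}$ is zero for even $n$. For odd $n$ it equals $4Q_n$, where
$$Q_n=\sum_{j,j'}(-1)^{j+j'}\binom rj\binom r{j'}\cos^n((j-j')\theta)=\mathbb E\big|1-e^{\mathrm i\theta\Sigma_n}\big|^{2r}$$
and $\Sigma_n$ is a sum of $n$ independent uniform signs. The second expression gives $0\le Q_n\le C\min\{1,(n\theta^2)^r\}$. By (7) and $r>\nu$,
$$v^TK_{cc}v\le C\theta^{2\nu}+\rho\|v\|^2\le C\rho.$$

The first expression gives $Q_n\ge1$ for $n\ge C/\theta^2$, because the diagonal terms then dominate. Put $b_l=\sum_xv_xs_l(x)$. Summing over odd $n\in[C/\theta^2,2C/\theta^2]$ and using $\epsilon\le C\theta^2$, we obtain
$$\mathbb Eb_l^2\ge4\sum_{n\text{ odd}}t_n(1-\epsilon)^nQ_n\ge c\theta.$$
The $b_l$ are bounded and independent, and $P\theta\to\infty$. Hence $\|b\|\ge c\sqrt{P\theta}=cP\rho$.

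Condition on the cluster bits. Define $\xi_i=\|b\|^{-1}\sum_lb_ls_l(e_i)$ and $w=\xi/D$. The $\xi_i$ are i.i.d. and centered, with variance $1$ and fourth moment at most $3$. Thus $D\|w\|^2\in[1/2,2]$, and
$$w^TT_{pc}v=\frac{\|b\|}P\,D\|w\|^2\ge c\rho.$$
Moreover, $\mathbb E(\mathbf1^Tw)^2=1/D$, and
$$\mathbb E\,w^TT_{pp}w=\frac1P\sum_l\mathbb E\Big(\frac1D\sum_i\xi_is_l(e_i)\Big)^2\le\frac1P\sum_l\Big(\frac{b_l^2}{\|b\|^2}+\frac1D\Big)=\frac1P+\frac1D.$$
Both $(\mathbf1^Tw)^2$ and $w^TT_{pp}w$ are therefore at most $C\rho/\Gamma$. Since $\mathbf1^Tv=0$, substituting $z=(v,-\tau w)$ with $\tau>0$ into (8) gives
$$z^TK_Pz\le\rho\,\big(C-c\tau+C(1+\tau^2)/\Gamma\big).$$
Fix $\tau$ so that $C-c\tau\le-2$. For large $\Gamma$ the right side is at most $-\rho$, while $\|z\|_*^2\le\|v\|^2+2\tau^2$. This proves (a). □

### D.3 The lower bounds

Suppose each point $a$ of a configuration occurs $N_a\ge1$ times in a dataset. Spreading $z_a$ equally over its copies preserves both kernel quadratic forms. The resulting vector has squared norm $\sum_az_a^2/N_a$.

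For (iii), repeat each probe $\lfloor N/(2D)\rfloor$ times and each cluster point at least $\lfloor N/(4r+4)\rfloor$ times. The vector in Lemma D.1(a) then has squared norm at most $C\|z\|_*^2/N$, which proves (iii).

For (ii), take two points at angle $1/P$, repeated $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ times. They receive identical bits with probability at least $1-1/\pi>2/3$. On that event, the vector $(1,-1)$ has form zero under $k_P$. By (6), its form under $k$ is
$$2(1-g(1/P))\ge cP^{-2\min(\nu,1)}. \tag{9}$$
Its squared norm after spreading is at most $5/N$, so (2) fails if the right side of (9) exceeds $5\lambda$. This proves (ii) for $\nu\le1/2$. It also covers bounded $P$ for $\nu>1/2$, since $\lambda$ is small. In the remaining case, (iii) shows that $\mathbf K_P+N\lambda I$ is not even PSD. □

## E GENERALIZATION PERFORMANCE: PROOF OF THEOREM 4.3

**Proof of (i).** Add an independent test sample to obtain $n=N+1$ exchangeable samples. In this proof all matrices are $n\times n$. Put
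$$\varrho=\sqrt N,\qquad A=\mathbf K_P+\varrho I,\qquad A_0=\mathbf K+\varrho I,\qquad E=A-A_0.$$
Apply Theorem 4.2(i) with regularization $\varrho/n$. The event $\mathcal G=\{A\succeq A_0/2\}$ has probability at least $1-1/N$. It is symmetric in the samples and does not involve the labels.

We also have $\mathbb EE_{ij}^2\le CN^{-1/2}$. For order $\infty$, this follows from (5). For finite order, Minkowski's inequality gives
$$(\mathbb EE_{ij}^2)^{1/2}\le C\sum_ma_m\min\big(1,\sqrt{m/P}\big).$$
The right side is $\mathcal O(P^{-\min(\nu,1/2)})$, with an extra factor $\log(eP)$ when $\nu=1/2$. The hypothesis on $P$ gives the claim.

Write $y=\mathbf f+\varepsilon$, where $\mathbf f=(f(x_i))_i$. Let $\hat f^{(i)}$ be the unclipped predictor trained without sample $i$. On $\mathcal G$, block inversion gives
$$f(x_i)-\hat f^{(i)}(x_i)=\frac{(A^{-1}\mathbf f)_i+\sum_{j\ne i}(A^{-1})_{ij}\varepsilon_j}{(A^{-1})_{ii}},\qquad\frac1{(A^{-1})_{ii}}\le A_{ii}\le2\varrho.$$
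Given the inputs and hyperplanes, the $\varepsilon_j$ are independent and centered, with variance at most $1$. Hence
$$\sum_i\mathbb E_\varepsilon\big(f(x_i)-\hat f^{(i)}(x_i)\big)^2\le4\varrho^2\big(\|A^{-1}\mathbf f\|^2+\|A^{-1}-\varrho^{-1}I\|_F^2\big). \tag{10}$$

Since $\|f\|_{\mathcal H}\le1$, we have $\mathbf f^TA_0^{-1}\mathbf f\le1$. On $\mathcal G$, this gives $\|A^{-1}\mathbf f\|^2\le(2/\varrho)\,\mathbf f^TA^{-1}\mathbf f\le4/\varrho$. Diagonalization and the resolvent identity give, respectively,
$$\|A_0^{-1}-\varrho^{-1}I\|_F^2\le\frac{\operatorname{tr}\mathbf K}{\varrho^3}=\frac n{\varrho^3},\qquad\|A^{-1}-A_0^{-1}\|_F^2\le\frac{4\|E\|_F^2}{\varrho^4}.$$
Clipping cannot increase the error, and it bounds the squared error by $4$ outside $\mathcal G$. Dividing (10) by $n$ and using exchangeability, we conclude that
$$\mathcal E(N,P)\le\frac4N+C\Big(\frac\varrho n+\frac1\varrho+\frac{nN^{-1/2}}{\varrho^2}\Big)\le\frac C{\sqrt N}.$$

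**Proof of (ii).** Let $x$ be uniform on two points $x_\pm$ at angle $1/P$, and put $\Delta=1-g(1/P)$. The function
$$f_0=\frac{k(x_+,\cdot)-k(x_-,\cdot)}{\sqrt{2\Delta}}$$
has norm $1$ and takes the values $\pm\sqrt{\Delta/2}$. Use noiseless labels from either $f_0$ or $-f_0$.

Given hyperplanes that do not separate $x_\pm$, the bits and labels have the same law under both targets. Every learner then has average risk at least $\Delta/2$. By (9), for kernels of every order,
$$\mathcal E(N,P)\ge cP^{-2\min(\nu,1)}. \tag{11}$$
For $\nu\le1/2$ we have $2\nu=1/\beta$, which proves (ii).

**Proof of (iii).** For $P\le N^{1/5}$, (11) gives $\mathcal E(N,P)\ge cN^{-2/5}$. For larger $P$, (4) exceeds $N^{-9/20}$ because $\beta<2$. It therefore suffices to prove (4). We do so by varying the weights in Appendix D.2 until an eigenvalue is close to $-\lambda$.

*Step 1: A family of distributions.* We have $c_0^{-1/\beta}\lambda\le\rho\le N^{-1/10}$. For $0<p\le1/(4r+4)$, let $\mu_p$ give mass $p$ to each cluster point other than the anchor, and mass $p/D$ to each probe. The anchor receives the remaining mass, which is at least $1/2$. Let $W_p$ be the diagonal matrix of these masses. For a positive diagonal matrix $W$, define
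$$\Phi(W)=\max_{z\ne0}\frac{-z^TK_Pz}{\lambda\,z^TW^{-1}z}.$$
Then $K_P+\lambda W^{-1}\succ0$ exactly when $\Phi(W)<1$.

The matrix $K_P$ has unit diagonal and entries in $[-1,1]$. Therefore $z^TK_Pz\le0$ forces $|z_o|\le3\sum_{a\ne o}|z_a|$. For such $z$, Cauchy–Schwarz gives
$$c_2\|z\|_*^2/p\le z^TW_p^{-1}z\le\|z\|_*^2/p, \tag{12}$$
where $c_2$ depends only on $r$. Fix $\Gamma\ge4C_1/(c_1c_2)$ large enough for Lemma D.1. On the event of that lemma,
$$c_1\,p\rho/\lambda\le\Phi(W_p)\le(2C_1/c_2)\,p\rho/\lambda.$$
Put $p_1=c_2\lambda/(4C_1\rho)$ and $p_2=\lambda/(c_1\rho)$. Then $\Phi(W_{p_1})\le1/2$ and $\Phi(W_{p_2})\ge1$. Choose $c_0\le1$ small enough that $p_2\le1/(4r+4)$.

*Step 2: A nearly singular system.* Let $\zeta=\sqrt\rho\log N$, which tends to zero. The function $\log\Phi(W_p)$ is $1$-Lipschitz in $\log p$, because the logarithm of each mass is. It therefore lies in $[-3\zeta,-2\zeta]$ on a subset of $[\log p_1,\log p_2]$ of length at least $\zeta$.

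Draw $\log p$ uniformly from this interval, independently of the hyperplanes. The interval has constant length. So, with probability at least $c\zeta$, the event of Lemma D.1 holds and $\log p$ falls in that subset.

Now draw $N$ samples from $\mu_p$, and let $\hat W$ contain their empirical frequencies. There are $\mathcal O(\sqrt N)$ points, each with expected count at least $Np_1/D\ge c\sqrt N$. Also $\zeta^2\sqrt N\ge\log^2N$. By Chernoff's bound, $e^{-\zeta}W_p\preceq\hat W\preceq e^\zeta W_p$ with conditional probability $1-o(1)$. Altogether, with probability at least $c\zeta$, all these events hold and
$$e^{-4\zeta}\le\Phi(\hat W)\le e^{-\zeta}.$$

Then $H=K_P+\lambda\hat W^{-1}$ is positive definite. Let $z$ attain $\Phi(\hat W)$, with $\|z\|_*=1$. By (12),
$$z^THz\le C\zeta\rho,\qquad-z^TK_Pz\ge c_1c_2\rho/2.$$
The second inequality, Lemma D.1(b) and the choice of $\Gamma$ give $\|z'\|\ge c_1c_2/(4C_1)$. So some cluster point $a\ne o$ has $|z_a|\ge c$. By Cauchy–Schwarz,
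$$(H^{-1})_{aa}\ge\frac{z_a^2}{z^THz}\ge\frac c{\zeta\rho}. \tag{13}$$

*Step 3: The prediction error.* By (7), for each point $a$ there is a function $f_a$ of norm at most $1$ that equals $\sqrt\rho$ at $a$ and vanishes at all other points of the configuration. Choose $a$ uniformly among the $2r+1$ cluster points other than $o$, independently of everything else, and use noiseless labels from $f_a$. With probability at least $c\zeta$, the events of Step 2 hold and this $a$ satisfies (13).

Let $\mathbf f_a$ be the vector of values of $f_a$ on the configuration. Grouping repeated samples shows that the vector of unclipped predictions is $K_PH^{-1}\mathbf f_a$. The residual vector is therefore $\lambda\hat W^{-1}H^{-1}\mathbf f_a$, and its coordinate at $a$ is
$$\frac\lambda{\hat W_{aa}}(H^{-1})_{aa}\sqrt\rho\ge\frac{c\sqrt\rho}\zeta=\frac c{\log N}.$$
After clipping, the error at $a$ is still at least $\min(1,c/\log N)$. The point $a$ has mass at least $p_1$. Since the supremum over distributions is at least the average over $(p,a)$,
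$$\mathcal E(N,P)\ge\frac{c\,\zeta\,p_1}{\log^2N}\ge\frac{c\lambda}{\sqrt\rho\,\log N}.$$
This is (4). □

## F THE ORIGINAL ANGLE ESTIMATE: PROOF OF PROPOSITION 3.2

Take $N/2$ copies each of two points $x,x'$ at angle $\theta=P^{-1/2}$. By (5), $\hat\psi(x,x')/\theta\to1$ in probability. The difference $\bar s(x)-\bar s(x')$ is centered with variance $\mathcal O(\theta^3)$, and $\bar s(x)/\theta$ converges in law to a standard normal variable.

A standard normal variable lies in $[1,2]$ with probability greater than $1/8$. So for large $P$, with probability at least $1/8$,
$$\bar s(x)\in[\theta,2\theta],\qquad|\bar s(x)-\bar s(x')|\le\theta/2,\qquad\hat\psi(x,x')\in[\theta/2,2\theta].$$
On this event, the expression inside the absolute value in (3) is negative and $\mathcal O(\theta)$ for all three pairs. Hence
$$\psi_P(x,x)+\psi_P(x',x')-2\psi_P(x,x')=2\hat\psi(x,x')\ge\theta.$$
The vector with entries $1/N$ on the copies of $x$ and $-1/N$ on the copies of $x'$ has squared norm $1/N$. Its quadratic form in $[g(\psi_P)]$ is at most $-G\theta/4+o(\theta)$, which proves the proposition. □
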